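\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\operatorname{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\opnorm}[1]{\|#1\|_{\operatorname{op}}}

\begin{document}
\title{Sharp Constants and Extremal Examples for McDiarmid-type Inequalities with a Random Variance Proxy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an integrable function $f$ of independent variables, let $V$ be the sum of its conditional sub-Gaussian variance proxies. The analysis of partially functional linear models by Zhang and Lei rests on a McDiarmid-type inequality involving the supremum of such a sum. We determine how far the supremum can be relaxed when $V$ has a finite exponential moment. If $v(u)$ is the Chernoff bound for $V$ at level $e^{-u}$, then $f-\E f\le\sqrt{2x}\int_0^1\sqrt{v(tx)}\,\mathrm{d}t$ with probability at least $1-e^{-x}$. For every positive, continuous, concave and nondecreasing $v$, we construct functions of Bernoulli variables whose Chernoff bound is at most $v$ and which attain this deviation up to a factor tending to one as $x\to\infty$. Both results extend to sub-gamma conditions. They give the inequality $\E e^{f-\E f}\le(\E e^{8V/9})^{3/2}$ and show that, among bounds valid for any number of variables, neither $8/9$ nor $3/2$ can be lowered. The corresponding threshold for the squared gradient in Gauss space is $1/2$. For the moment norm used by Zhang and Lei, we also show that the best value of their constant $16$ lies between $2.63$ and $2.7$.
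\end{abstract}

\section{Introduction}\label{sec-1}

Concentration inequalities for functions of independent variables have been a basic tool of non-asymptotic statistics since the bounded difference inequality of \cite{mcdiarmid1989}. That inequality requires each variable to have a bounded effect on the function, which excludes most statistics of unbounded data. Sub-Gaussian versions were given by \cite{kontorovich2014} and \cite{maurer2021}, and the monograph \cite{blm2013} describes the general theory.

An inequality of this kind underlies the work of \cite{zhanglei2020} on partially functional linear models (PFLM). Let $f=f(Z_1,\dots,Z_n)$, and let $W_f$ be the sum over $k$ of the squared sub-Gaussian moment norm of $f$, centered and viewed as a function of $Z_k$ alone. Their Corollary 4 states that
\begin{equation}\label{eq:ZL}
P(f-\E f>t)\le\exp\left(-\frac{t^2}{16\sup W_f}\right).
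\end{equation}
From \eqref{eq:ZL} they derive a Hoeffding-type inequality in Hilbert space, and with it they bound the empirical cross-covariance between the functional and the multivariate predictors. There are two places where \eqref{eq:ZL} may be improved. One is the constant. The other is the supremum, which is already infinite for the product of two Gaussian variables. In this paper we ask what can replace the supremum, and we construct examples at which the improvement stops. The answer is exact for the sum $V_f$ of the conditional variance proxies, which is at most $1.35W_f$.

Several results allow a random variance term. \cite{kutin2002} treats differences that are bounded with high probability, and \cite{maurer2019} treats functions with bounded interaction. The exponential Efron--Stein inequality of \cite{blm2003} uses exponential moments of a sum of squared resampling differences. The closest model for our question is the theorem of \cite{bobkov1999}, by which a smooth function of a standard Gaussian vector satisfies
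\begin{equation}\label{eq:BG}
\E e^{f-\E f}\le\left(\E e^{s|\nabla f|^2}\right)^{1/(2s-1)},\qquad s>\tfrac12.
\end{equation}
Their argument, combined with the entropy bound of \cite{maurer2021}, gives an analogue for general independent variables with $V_f$ in place of $|\nabla f|^2$, but only for $s>2$. One might expect the true threshold to be the Gaussian value $1/2$, since a bounded $V_f$ gives exactly Gaussian concentration. We show that it is $8/9$.

Our upper bound follows the transportation method of \cite{marton1986}. It interpolates through random subsets of the coordinates, as in \cite{owen1972} and \cite{chatterjee2008}, and it uses a form of the inequality of \cite{han1978}. Recently \cite{eshima2026} tensorized the reverse Kullback--Leibler divergence by averaging over random orderings of the coordinates, and obtained a McDiarmid-type inequality for heavy tails. We claim no novelty for such averaging, or for the special case of bounded $V_f$. To our knowledge, the exact dependence on the tail of $V_f$ and the matching examples are new.

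Our contributions are the following.
\begin{itemize}
\item When $V_f$ has a finite exponential moment, we bound the deviation of $f$ at level $e^{-x}$ by an average of the Chernoff bounds for $V_f$ at the levels $e^{-u}$, $0\le u\le x$ (Theorem \ref{thm-1}). For every positive, continuous, concave and nondecreasing bound on these Chernoff bounds, we give an example that attains the deviation up to an explicit factor tending to one as $x\to\infty$ (Theorem \ref{thm-2}). Both theorems cover sub-gamma as well as sub-Gaussian conditions.

\item In the sub-Gaussian case we find, for every $s\ge8/9$, the smallest exponent $\Lambda(s)$ such that $\E e^{f-\E f}\le(\E e^{sV_f})^{\Lambda(s)}$ for all $n$ and all integrable $f$. At the endpoint, $\Lambda(8/9)=3/2$. For $s<8/9$, no bound that depends only on $\E e^{sV_f}$ is possible (Corollaries \ref{cor-1} and \ref{cor-4}).

\item We replace $16$ by $2.7$ in \eqref{eq:ZL} and show that $2.63$ is impossible. For centered vectors, the constant $8$ in the Hilbert space inequality of \cite{zhanglei2020} can be replaced by $1.65$ but not by $1.62$. We also bound the cross-covariance operator of the PFLM for independent centered predictors under sub-Gaussian moment conditions, and show that the order $\sqrt{p/n}$ of this bound is attained (Corollaries \ref{cor-2} and \ref{cor-3}, Theorem \ref{thm-3}).
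\end{itemize}
These results concern the concentration inequalities of \cite{zhanglei2020}. We do not revisit their prediction rates.

Section \ref{sec-2} sets up the notation. Section \ref{sec-3} states the upper bounds and Section \ref{sec-4} the lower bounds. Section \ref{sec-5} contains the main proofs, and Section \ref{sec-6} the estimates for a single random variable. Section \ref{sec-7} lists some remaining questions.

\section{Preliminaries}\label{sec-2}
\subsection{Notations and Definitions}

Throughout, $Z_1,\dots,Z_n$ are independent random elements of arbitrary measurable spaces, and $[n]:=\{1,\dots,n\}$. We identify a measurable function $f$ with the random variable $f(Z_1,\dots,Z_n)$. The operator $\E_k$ integrates out $Z_k$ and keeps the other coordinates fixed.

Fix a scale parameter $c\ge0$, with the convention $1/0=\infty$. The \emph{variance proxy} of an integrable real random variable $\xi$ is
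\begin{equation}\label{eq:proxy}
\sigma_c^2(\xi):=\sup_{0<\lambda<1/c}\frac{2(1-c\lambda)}{\lambda^2}\log\E e^{\lambda(\xi-\E\xi)}\in[0,\infty].
\end{equation}
We set it to $\infty$ if $\xi$ is not integrable. For $c=0$ this is the best sub-Gaussian constant of the upper tail, and for $c>0$ it is the best constant in the sub-gamma (Bernstein) condition. The \emph{two-sided proxy} is $\max\{\sigma_c^2(\xi),\sigma_c^2(-\xi)\}$. The moment norm of \cite{zhanglei2020} is
\[
\|\xi\|_G:=\sup_{k\ge1}\left[\frac{\E\xi^{2k}}{(2k-1)!!}\right]^{1/(2k)}.
\]

A \emph{density} is a measurable $q\ge0$ with $\E q=1$, and $\KL(q):=\E[q\log q]$. We use the standard entropy inequality \citep[Chapter 4]{blm2013}: for a bounded density $q$ and an integrable $g$,
\begin{equation}\label{eq:DV}
\E[qg]\le\KL(q)+\log\E e^g.
\end{equation}

\subsection{The Random Variance Proxy and Its Profile}

Let $\nu_k$ be the variance proxy \eqref{eq:proxy} of $f$ as a function of $Z_k$, with the other coordinates fixed. It is a function of those other coordinates only. It is measurable because, by Fatou's lemma, the supremum in \eqref{eq:proxy} may be restricted to rational $\lambda$. Similarly, let $w_k$ be the squared norm $\|f-\E_kf\|_G^2$ computed in the variable $Z_k$. Define the random variables
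\[
V_f:=\sum_{k=1}^n\nu_k\quad\text{and}\quad W_f:=\sum_{k=1}^nw_k.
\]
We measure the size of $V_f$ by
\begin{equation}\label{eq:profile}
v_f(u):=\inf_{s>0}\frac{u+\log\E e^{sV_f}}{s},\qquad u\ge0.
\end{equation}
This is the threshold in the Chernoff bound $P(V_f>v_f(u))\le e^{-u}$, also known as the entropic value-at-risk \citep{ahmadi2012}. Letting $s\to\infty$ shows that $v_f\le\operatorname{ess\,sup}V_f$.

A \emph{profile} is a continuous, concave and nondecreasing function $v:[0,\infty)\to[0,\infty)$. For a profile $v$, put
\begin{equation}\label{eq:B}
B_v(x):=\sqrt{2x}\int_0^1\sqrt{v(tx)}\,\mathrm{d}t,\qquad x\ge0.
\end{equation}
This function is nondecreasing, and Jensen's inequality gives $B_v(x)\le\sqrt{2x\,v(x/2)}$. For the affine profile $v(u)=(A+u)/s$ with $A,s>0$, integration gives
\begin{equation}\label{eq:affine}
B_v(rA)=A\,\beta_s(r),\qquad\text{where }\ \beta_s(r):=\sqrt{\frac{8}{9s}}\cdot\frac{(1+r)^{3/2}-1}{\sqrt r},\quad r>0.
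\end{equation}

\section{The Analysis and Main Results}\label{sec-3}
\subsection{The Analysis}

The following assumption takes the place of a bound on the supremum.

\begin{ass}\label{ass-1}
The function $f$ is integrable, and $\E e^{sV_f}<\infty$ for some $s>0$.
\end{ass}

Under Assumption \ref{ass-1}, the function $v_f$ is a finite infimum of nonnegative increasing affine functions, so it is a profile.

We compare $\E f$ with $\E[qf]$ by introducing the density $q$ gradually. For $J\subset[n]$, let $q_J$ be the density obtained from $q$ by integrating out the coordinates outside $J$. Let $I_t$ be a random subset of $[n]$ that contains each index independently with probability $t$, and let $\E^t$ be the expectation over $I_t$. Define the polynomials
\[
m(t):=\E^t\E[q_{I_t}f]\quad\text{and}\quad h(t):=\E^t\KL(q_{I_t}).
\]
Then $m(0)=\E f$, $m(1)=\E[qf]$, $h(0)=0$ and $h(1)=\KL(q)$. The upper bounds rest on two lemmas, proved in Sections \ref{sec-5} and \ref{sec-6}.

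\begin{lemma}\label{lem-1}
Under Assumption \ref{ass-1}, let $q$ be a density bounded away from zero and infinity. Then for $0\le t\le1$ we have $h'(t)\ge0$, $h(t)\le t\KL(q)$ and
\[
m'(t)\le\sqrt{2h'(t)\,v_f(h(t))}+c\,h'(t).
\]
\end{lemma}

\begin{lemma}\label{lem-2}
If $\|\xi\|_G<\infty$ and $\E\xi\ge0$, then $\sigma_0^2(\xi)\le1.35\,\|\xi\|_G^2$. In particular, when $c=0$, every integrable $f$ satisfies $V_f\le1.35\,W_f$ almost surely.
\end{lemma}

For centered $\xi$, the comparison in Lemma \ref{lem-2} appears with the constant $2$ in \cite{zhanglei2020} and with $17/12$ in \cite{zhangwei2023}. Allowing a nonnegative mean lets us treat norms of sums without symmetrization.

\subsection{Main Results}

\begin{theorem}\label{thm-1}
Let $c\ge0$, suppose that Assumption \ref{ass-1} holds, and let $v$ be a profile with $v_f\le v$. Then every bounded density $q$ satisfies
\begin{equation}\label{eq:transport}
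\E[qf]-\E f\le B_v(\KL(q))+c\KL(q),
\end{equation}
and for every $x>0$,
\begin{equation}\label{eq:tail}
P\big(f-\E f>B_v(x)+cx\big)\le e^{-x}.
\end{equation}
In particular,
\begin{equation}\label{eq:half}
P\Big(f-\E f>\sqrt{2x\,v_f(x/2)}+cx\Big)\le e^{-x}.
\end{equation}
\end{theorem}

By \eqref{eq:half}, to bound $f$ with failure probability $\delta$, one may replace $\sup V_f$ by the Chernoff bound for $V_f$ at the much larger level $\sqrt\delta$. No further failure probability is added.

\begin{rem}
Suppose that $f-\E_kf\le b$ for all $k$, and take $c=b/3$. The moment generating function bound behind Bernstein's inequality gives $\nu_k\le\E_k(f-\E_kf)^2$. Hence Theorem \ref{thm-1} holds with the profile of the Efron--Stein sum of conditional variances, whenever that sum has a finite exponential moment.
\end{rem}

Affine profiles give the counterpart of \eqref{eq:BG}. With $\beta_s$ as in \eqref{eq:affine}, define
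\[
\Lambda(s):=\sup_{r>0}\{\beta_s(r)-r\}.
\]

\begin{corollary}\label{cor-1}
Let $c=0$ and $s\ge8/9$. Then $0<\Lambda(s)\le\Lambda(8/9)=3/2$, and every integrable $f$ satisfies
\begin{equation}\label{eq:exp}
\E e^{f-\E f}\le\left(\E e^{sV_f}\right)^{\Lambda(s)}.
\end{equation}
In particular, $\E e^{f-\E f}\le(\E e^{8V_f/9})^{3/2}$.
\end{corollary}

We now return to the moment norm. Part (a) below improves \eqref{eq:ZL}. Part (c) improves Corollary 5 of \cite{zhanglei2020} for centered vectors, which is the case used for the PFLM. There the constant under the second square root is $64$.

\begin{corollary}\label{cor-2}
\textup{(a)} If $f$ is integrable and $W_f\le w$ almost surely, where $w>0$, then $P(f-\E f>t)\le\exp(-t^2/(2.7w))$ for all $t>0$.

\textup{(b)} Every integrable $f$ satisfies $\E e^{f-\E f}\le(\E e^{1.2W_f})^{3/2}$.

\textup{(c)} Let $\xi_1,\dots,\xi_n$ be independent centered random elements of a separable Hilbert space with $\big\|\|\xi_i\|\big\|_G<\infty$. For $x>0$, with probability at least $1-e^{-x}$,
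\[
\Big\|\sum_{i=1}^n\xi_i\Big\|\le\Big(\sum_{i=1}^n\E\|\xi_i\|^2\Big)^{1/2}+\Big(2.7\,x\sum_{i=1}^n\big\|\|\xi_i\|\big\|_G^2\Big)^{1/2}.
\]
\end{corollary}

In the PFLM, the predictor consists of a vector $\bm X=(X_1,\dots,X_p)^T$ and a function $Y\in L^2(\mathcal T)$, where $\mathcal T$ is a compact interval. Let $L_K$ be the integral operator of a nonzero continuous reproducing kernel $K$, and let $\kappa:=\opnorm{L_K^{1/2}}$. For i.i.d.\ copies $(\bm X_i,Y_i)$ of $(\bm X,Y)$, the empirical cross-covariance operator is
\[
G_n(g):=\frac1n\sum_{i=1}^n\langle Y_i,L_K^{1/2}g\rangle\bm X_i,\qquad g\in L^2(\mathcal T).
\]
The next bound illustrates Theorem \ref{thm-1} with a proxy that need not be bounded. It allows $Y$ to be a Gaussian process.

\begin{corollary}\label{cor-3}
Let $\bm X$ and $Y$ be independent and centered, with $\max_j\|X_j\|_G\le M_1$ and $\big\|\|Y\|\big\|_G\le M_2$ for some $M_1,M_2>0$. For $x>0$, with probability at least $1-e^{-x}$,
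\[
\opnorm{G_n}\le\kappa M_1M_2\sqrt{\frac pn}\left(1+\sqrt{5.4\,x}+\frac{\sqrt{2.7}\,x}{\sqrt n}\right).
\]
\end{corollary}

\section{Lower Bounds}\label{sec-4}

This section shows that Theorem \ref{thm-1} is asymptotically exact for each profile separately. By Jensen's inequality $\E V_f\le v_f(0)$, so a profile with $v(0)=0$ admits only constant functions. We exclude this case.

\begin{ass}\label{ass-2}
The function $v$ is a profile with $v(0)>0$.
\end{ass}

\begin{theorem}\label{thm-2}
Let $c\ge0$ and $x\ge4$, and suppose that Assumption \ref{ass-2} holds. Put $n:=\lfloor\sqrt x\rfloor$ and
\[
\omega:=\sqrt{\frac{v(0)}{v(1/n)}}-c\sqrt{\frac{2}{n\,v(0)}},\qquad
\rho:=\omega\left(1-\frac1n\right)^{5/2}\left(1-\frac{\log x}{\sqrt x}\right).
\]
If $\omega>0$, there is a symmetric function $f$ of $n$ i.i.d.\ Bernoulli variables such that $v_f\le v$ and
\begin{equation}\label{eq:lower}
P\Big(f-\E f\ge\rho\,\big[B_v(x)+cx\big]\Big)\ge e^{-x}.
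\end{equation}
The bound $v_f\le v$ remains true if $V_f$ is formed from the two-sided proxies. When $c=0$, it also remains true with $W_f$ in place of $V_f$.
\end{theorem}

For fixed $v$ and $c$, both $\omega$ and $\rho$ tend to one as $x\to\infty$. Let $t^*(x)$ be the supremum of the numbers $t$ such that $P(f-\E f\ge t)\ge e^{-x}$ for some integrable $f$, of any number of independent variables, with $v_f\le v$. Applying \eqref{eq:transport} to the normalized indicator of this event gives $t^*(x)\le B_v(x)+cx$. Therefore, under Assumption \ref{ass-2},
\[
\lim_{x\to\infty}\frac{t^*(x)}{B_v(x)+cx}=1.
\]
For example, if $c=0$ and $v(u)=1+u^\gamma$ with $0<\gamma\le1$, then $t^*(x)\sim\frac{2}{2+\gamma}\sqrt{2x^{1+\gamma}}$.

Since $\rho$ is explicit, the profile may also vary with $x$. This gives the optimality of the constants $8/9$, $\Lambda(s)$ and $1/2$.

\begin{corollary}\label{cor-4}
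Let $c=0$, and let $f$ range over the functions of finitely many independent Bernoulli variables.

\textup{(a)} If $0<s<8/9$, then for every $A>0$,
\[
\sup\left\{\E e^{f-\E f}:\ \E e^{sV_f}\le e^A\right\}=\infty.
\]
The same holds with $W_f$ in place of $V_f$.

\textup{(b)} If $s\ge8/9$, then \eqref{eq:exp} fails for some $f$ when $\Lambda(s)$ is replaced by any smaller number.

\textup{(c)} If $0\le\gamma<1/2$, then \eqref{eq:half} fails for some $f$ and $x$ when $v_f(x/2)$ is replaced by $v_f(\gamma x)$.

All three statements also hold for the two-sided proxies.
\end{corollary}

Two simpler examples limit the improvement of Corollaries \ref{cor-2} and \ref{cor-3}.

\begin{theorem}\label{thm-3}
\textup{(a)} In parts \textup{(a)} and \textup{(c)} of Corollary \ref{cor-2}, the constant $2.7$ cannot be replaced by a number smaller than $2\sqrt3/\log(2+\sqrt3)=2.630\ldots$, even for sums of i.i.d.\ real variables.

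\textup{(b)} For all $n,p\ge1$ and $M_1,M_2>0$, there is a design satisfying the conditions of Corollary \ref{cor-3}, with $\|Y\|=M_2$ and $\E(\bm X\bm X^T)=M_1^2I_p$, such that
\[
P\left(\opnorm{G_n}\ge\kappa M_1M_2\sqrt{\frac{p}{2n}}\right)\ge1-\frac8p.
\]
\end{theorem}

\begin{rem}
Lemma 2 of \cite{zhanglei2020} states a bound on $\opnorm{G_n}$ of order $\sqrt{\log(p/\delta)/n}$. The design in Theorem \ref{thm-3}\textup{(b)} satisfies its assumptions, so that statement cannot hold for large $p$. Its proof bounds each of the $p$ rows of $G_n$, and a factor depending on $p$ is needed to pass to the whole operator. Corollary \ref{cor-3} gives a replacement of the correct order in $p$ and $n$.
\end{rem}

\section{Proofs of the Theorems and the Key Lemma}\label{sec-5}
\subsection{Proof of Theorem \ref{thm-1}}

First let $q$ be bounded away from zero and infinity, and put $H:=\KL(q)$. If $H=0$, then $q=1$ almost surely and \eqref{eq:transport} is trivial. If $H>0$, we use Lemma \ref{lem-1} and the inequality $\sqrt{2h'}\le(h'+H)/\sqrt{2H}$ to get
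\[
\E[qf]-\E f=\int_0^1m'(t)\,\mathrm{d}t
\le\frac{1}{\sqrt{2H}}\left(\int_0^1h'(t)\sqrt{v(h(t))}\,\mathrm{d}t+H\int_0^1\sqrt{v(h(t))}\,\mathrm{d}t\right)+cH.
\]
The first term in the parentheses equals $\int_0^H\sqrt{v(u)}\,\mathrm{d}u$. The second is at most the same quantity, because $h(t)\le tH$ and $v$ is nondecreasing. Since $B_v(H)=\sqrt{2/H}\int_0^H\sqrt{v(u)}\,\mathrm{d}u$, this proves \eqref{eq:transport} for such $q$.

For a general bounded density $q$, apply this result to $(1-\eta)q+\eta$ with $0<\eta<1$. By convexity its divergence is at most $\KL(q)$, so
\[
(1-\eta)\big(\E[qf]-\E f\big)\le B_v(\KL(q))+c\KL(q).
\]
Letting $\eta\to0$ gives \eqref{eq:transport}.

Let $\mathcal A$ be the event in \eqref{eq:tail}, and suppose that $P(\mathcal A)>e^{-x}$. The density $q=1_{\mathcal A}/P(\mathcal A)$ has $\KL(q)<x$, while $\E[qf]-\E f>B_v(x)+cx$. This contradicts \eqref{eq:transport} and proves \eqref{eq:tail}. Finally, \eqref{eq:half} follows by taking $v=v_f$ and using $B_v(x)\le\sqrt{2x\,v(x/2)}$. \hfill$\square$

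\subsection{Proof of Theorem \ref{thm-2}}\label{sec-5-2}

The proof above used the inequality $h(t)\le tH$. The example is designed to make it nearly an equality, by letting a large value of $f$ require $n$ very rare events. Put
\[
L:=\frac xn,\qquad\ell:=L-2\log n,\qquad\varepsilon:=e^{-L},\qquad\theta:=\frac{v(0)}{v(1/n)}\in(0,1].
\]
We have $n\ge2$, $L\ge\sqrt x\ge2$ and $2\log n\le\log x<\sqrt x$. Hence
\begin{equation}\label{eq:ell}
1\ge\frac\ell L\ge1-\frac{\log x}{\sqrt x}>0\quad\text{and}\quad\varepsilon\le\varepsilon e^{\ell}=n^{-2}.
\end{equation}
Let $Z_1,\dots,Z_n$ be i.i.d.\ Bernoulli variables with mean $\varepsilon$, and let $S:=\sum_kZ_k$. Define
\begin{equation}\label{eq:example}
f:=\sum_{j=0}^{S-1}a_j,\qquad a_j:=\omega\sqrt{\frac{2L\,v(j\ell)}{n}}+c\ell,
\end{equation}
where an empty sum is zero.

First, we bound $V_f$. Put $S_k:=S-Z_k$. With the other coordinates fixed, $f$ equals a constant plus $a_{S_k}Z_k$. Lemma \ref{lem-4} below, with $\tau=\omega\sqrt{v(\ell S_k)/n}$, gives
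\[
\sqrt{\nu_k}\le\omega\sqrt{\frac{v(\ell S_k)}{n}}+\frac{\sqrt2\,c}{n}
\le\sqrt{\frac{v(\ell S)}{n}}\left(\omega+c\sqrt{\frac{2}{n\,v(0)}}\right)=\sqrt{\frac{\theta\,v(\ell S)}{n}}.
\]
Together with \eqref{eq:ell}, this yields
\begin{equation}\label{eq:Vbound}
V_f\le\theta\,v(\ell S)\quad\text{and}\quad\E e^{\ell S}\le(1+n^{-2})^n\le e^{1/n}.
\end{equation}
Lemma \ref{lem-4} gives the same bound for the two-sided proxies and, when $c=0$, for $W_f$. From here on we use only \eqref{eq:Vbound}, so the argument covers these variants.

Second, we show that $v_f\le v$. Fix $u\ge0$ and put $u':=u+1/n$. Let $b\ge0$ be the slope of a supporting line of the concave function $v$ at $u'$. Then
\[
V_f\le\theta\,v(u')+\theta b\,(\ell S-u').
\]
If $b=0$, this gives $v_f(u)\le\theta v(u')$ at once. If $b>0$, take $s=1/(\theta b)$. By \eqref{eq:Vbound}, $\log\E e^{sV_f}\le s\theta v(u')-u$, and again $v_f(u)\le\theta v(u')$. Concavity and monotonicity give
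\[
v(u')\le v(u)+v(1/n)-v(0)=v(u)+(\theta^{-1}-1)v(0)\le\theta^{-1}v(u).
\]
Thus $v_f(u)\le v(u)$.

Third, we bound the deviation from below. The event $\{S=n\}$ has probability $e^{-nL}=e^{-x}$, and on it $f$ takes its maximum $F:=\sum_{j=0}^{n-1}a_j$. Since $f=0$ when $S=0$, we have $\E f\le n\varepsilon F\le F/n$. Concavity and $v(0)\ge0$ imply $v(\gamma u)\ge\gamma v(u)$ for $0\le\gamma\le1$. We use this with $\gamma=(n-1)\ell/x=(1-1/n)\ell/L$ to obtain
\[
\frac1n\sum_{j=0}^{n-1}\sqrt{v(j\ell)}\ge\frac1n\int_0^{n-1}\sqrt{v(y\ell)}\,\mathrm{d}y
=\left(1-\frac1n\right)\int_0^1\sqrt{v(\gamma tx)}\,\mathrm{d}t
\ge\left(1-\frac1n\right)^{3/2}\sqrt{\frac\ell L}\int_0^1\sqrt{v(tx)}\,\mathrm{d}t.
\]
Now $\sqrt{2L/n}=\sqrt{2x}/n$, $n\ell=x\ell/L$ and $\omega\le1$. Therefore
\[
F\ge\omega\left(1-\frac1n\right)^{3/2}\sqrt{\frac\ell L}\,B_v(x)+\frac\ell L\,cx
\ge\omega\left(1-\frac1n\right)^{3/2}\frac\ell L\,\big[B_v(x)+cx\big].
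\]
By \eqref{eq:ell}, $F-\E f\ge(1-1/n)F\ge\rho\,[B_v(x)+cx]$. This proves \eqref{eq:lower}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-3}}

(a) Let $\zeta$ be a Bernoulli variable with mean $\varepsilon_0:=(1-1/\sqrt3)/2$, and put $\xi:=\sqrt6(\zeta-\varepsilon_0)$. Then $\E\xi=0$, and $\xi$ takes the values $(\sqrt2\pm\sqrt6)/2$, so $\xi^2=\sqrt2\,\xi+1$. It follows that $\E\xi^2=1$, $\E\xi^3=\sqrt2$ and $\E\xi^4=3$. Since $\xi^2<5$, we have $\E\xi^{2k+2}\le(2k+1)\E\xi^{2k}$ for $k\ge2$. Hence $\|\xi\|_G=1$.

Let $\xi_i=\sqrt6(\zeta_i-\varepsilon_0)$ be independent copies of $\xi$, and let $f:=\sum_{i=1}^n\xi_i$, so that $W_f=n$. The event $\{f>\sqrt2\,n\}$ is the event $\{\sum_i\zeta_i>(1-\varepsilon_0)n\}$. By Cram\'er's theorem for the binomial distribution,
\[
\lim_{n\to\infty}-\frac1n\log P(f>\sqrt2\,n)=(1-2\varepsilon_0)\log\frac{1-\varepsilon_0}{\varepsilon_0}=\frac{\log(2+\sqrt3)}{\sqrt3}.
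\]
If $2.7$ is replaced by $C>0$, parts (a) and (c) of Corollary \ref{cor-2} bound this probability by $\exp(-2n/C)$ and by $\exp(-(\sqrt{2n}-1)^2/C)$, respectively. Either bound forces $2/C\le\log(2+\sqrt3)/\sqrt3$.

(b) Let $\psi$ be a unit eigenfunction of $L_K^{1/2}$ with eigenvalue $\kappa$. Take independent uniform signs $\eta_0,\dots,\eta_p$, and set $Y=M_2\eta_0\psi$ and $X_j=M_1\eta_j$. Then $G_n$ has rank at most one, and
\[
\opnorm{G_n}^2=\frac{\kappa^2M_1^2M_2^2}{n}\sum_{j=1}^pT_j^2,
\]
where the $T_j$ are independent and each is a sum of $n$ independent signs divided by $\sqrt n$. We have $\E T_j^2=1$ and $\operatorname{Var}(T_j^2)\le2$. Chebyshev's inequality gives $P(\sum_jT_j^2<p/2)\le8/p$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-1}}

Write $d(J):=\KL(q_J)$ and $\varphi(J):=\E[q_Jf]$. For a function $g$ on the subsets of $[n]$, put $\partial_kg(J):=g(J\cup\{k\})-g(J\setminus\{k\})$. If each index $k$ is included with its own probability $t_k$, then the mean of $g$ is affine in $t_k$, with slope equal to the mean of $\partial_kg$. The chain rule gives
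\begin{equation}\label{eq:russo}
\frac{\mathrm d}{\mathrm dt}\E^tg(I_t)=\sum_{k=1}^n\E^t\partial_kg(I_t).
\end{equation}

First, we add one coordinate. Let $k\notin J$ and $r:=q_{J\cup\{k\}}/q_J$. Then $r$ is bounded and $\E_kr=1$, so $\Delta:=\E_k[r\log r]\ge0$. Since $\E[q_{J\cup\{k\}}\log q_J]=d(J)$, we have
\[
\partial_kd(J)=\E[q_J\Delta]\ge0.
\]
By \eqref{eq:russo}, this shows that $h'\ge0$. Lemma \ref{lem-3} below, applied in the variable $Z_k$, gives $\E_k[(r-1)f]\le\sqrt{2\nu_k\Delta}+c\Delta$ almost surely. We multiply by $q_J$, integrate, and use the Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:onestep}
\partial_k\varphi(J)\le\sqrt{2\,\partial_kd(J)\,\E[q_J\nu_k]}+c\,\partial_kd(J).
\end{equation}
Because $\nu_k$ does not depend on $Z_k$, we have $\E[q_{J\cup\{k\}}\nu_k]=\E[q_J\nu_k]$. So neither side of \eqref{eq:onestep} changes when $k$ is added to $J$, and \eqref{eq:onestep} holds for all $J$ and $k$.

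Second, we sum \eqref{eq:onestep} over $k$ and average over $J=I_t$. By \eqref{eq:russo} and the Cauchy--Schwarz inequality,
\[
m'(t)\le\sqrt{2h'(t)\,\E^t\E[q_{I_t}V_f]}+c\,h'(t).
\]
For every $s>0$, \eqref{eq:DV} gives $\E^t\E[q_{I_t}V_f]\le(h(t)+\log\E e^{sV_f})/s$. The infimum of the right side over $s$ is $v_f(h(t))$, which proves the bound on $m'$.

Third, we show that $h$ is convex. For distinct $k,l\notin J$, the function $\tilde q:=q_{J\cup\{k\}}\,q_{J\cup\{l\}}/q_J$ is a density, since $\E_k\E_l\tilde q=q_J$. Therefore
\[
\partial_k\partial_ld(J)=\E\left[q_{J\cup\{k,l\}}\log\frac{q_{J\cup\{k,l\}}}{\tilde q}\right]\ge0,
\]
as the expectation is a Kullback--Leibler divergence. The left side does not depend on whether $k$ and $l$ belong to $J$, and $\partial_k\partial_kd=0$. Applying \eqref{eq:russo} twice gives $h''\ge0$. Since $h(0)=0$, we conclude that $h(t)\le t\,h(1)=t\KL(q)$. \hfill$\square$

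\subsection{Proofs of the Corollaries}

\subsubsection{Proof of Corollary \ref{cor-1}}
For $r\ge0$ we have $(1+r)^{3/2}\le1+r^{3/2}+\frac32\sqrt r$. Indeed, the two sides agree at $r=0$, and their derivatives are ordered because $\sqrt{1+r}\le\sqrt r+1/(2\sqrt r)$. Hence $\beta_{8/9}(r)-r\le3/2$, and this difference tends to $3/2$ as $r\to\infty$. So $\Lambda(8/9)=3/2$. The function $\Lambda$ is nonincreasing, and it is positive because $\beta_s(r)\sim\sqrt{2r/s}$ as $r\to0$.

We may assume that $\E e^{sV_f}<\infty$. Take any $A>\log\E e^{sV_f}$. Then $A>0$ and $v_f(u)\le v(u):=(A+u)/s$. Put $f_N:=\min\{f,N\}$ and $q:=e^{f_N}/\E e^{f_N}$, which is a bounded density. By \eqref{eq:transport} and \eqref{eq:affine},
\[
\log\E e^{f_N}=\E[qf_N]-\KL(q)\le\E f+B_v(\KL(q))-\KL(q)\le\E f+A\,\Lambda(s).
\]
Let $N\to\infty$, and then let $A$ decrease to $\log\E e^{sV_f}$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor-2}}
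Take $c=0$. By Lemma \ref{lem-2}, $V_f\le1.35W_f$. Part (a) is \eqref{eq:tail} for the constant profile $1.35w$. Part (b) follows from Corollary \ref{cor-1}, since $\frac89\cdot1.35=1.2$.

For (c), let $z$ be a fixed vector and $\xi$ a centered random vector. The variable $\|z+\xi\|-\|z\|$ has nonnegative mean by Jensen's inequality, and its absolute value is at most $\|\xi\|$. So Lemma \ref{lem-2} gives
\begin{equation}\label{eq:norm}
\sigma_0^2(\|z+\xi\|)\le1.35\,\big\|\|\xi\|\big\|_G^2.
\end{equation}
Thus $f:=\|\sum_i\xi_i\|$ has $V_f\le1.35\sum_i\big\|\|\xi_i\|\big\|_G^2$. Also $(\E f)^2\le\E f^2=\sum_i\E\|\xi_i\|^2$. Now apply \eqref{eq:tail} with a constant profile. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor-3}}
Take $c=0$, and put $\Phi_i:=L_K^{1/2}Y_i$, $a:=\sqrt p\,M_1$ and $b:=\kappa M_2$. Then $\big\|\|\Phi_i\|\big\|_G\le b$. Since $\|\bm X\|^{2k}\le p^{k-1}\sum_jX_j^{2k}$, we also have $\big\|\|\bm X_i\|\big\|_G\le a$. Regard the Hilbert--Schmidt norm
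\[
f:=\Big\|\sum_{i=1}^n\bm X_i\otimes\Phi_i\Big\|_{\operatorname{HS}}\ge n\opnorm{G_n}
\]
as a function of the $2n$ independent variables $\bm X_i$ and $\Phi_i$. The summands are independent and centered, so $\E f\le ab\sqrt n$. Each summand is also centered when one of its two factors is fixed. Hence \eqref{eq:norm} gives
\[
V_f\le1.35\,a^2b^2U,\qquad U:=\sum_{i=1}^n\left(\frac{\|\bm X_i\|^2}{a^2}+\frac{\|\Phi_i\|^2}{b^2}\right).
\]
The $2n$ terms of $U$ are independent, and their moments are at most those of a $\chi_1^2$ variable. So for $0<s<1/2$,
\[
\log\E e^{sU}\le-n\log(1-2s)\le\frac{2ns}{1-2s}.
\]
The infimum of $u/s+2n/(1-2s)$ over these $s$ is $(\sqrt{2u}+\sqrt{2n})^2$. Therefore $v_f(x/2)\le1.35\,a^2b^2(\sqrt x+\sqrt{2n})^2$, and the result follows from \eqref{eq:half}. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor-4}}
Let $f$ be the function \eqref{eq:example} for $c=0$, the profile $v(u)=(A+u)/s$ and the level $x=rA\ge4$. Here $\theta=A/(A+1/n)$, so $\rho\to1$ whenever $x\to\infty$ with $A$ bounded away from zero. By \eqref{eq:Vbound} and Jensen's inequality,
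\[
\log\E e^{sV_f}\le\theta A+\log\E e^{\theta\ell S}\le\theta\,(A+1/n)=A.
\]
The same bound holds for the two-sided proxies and for $W_f$. On the other hand, \eqref{eq:lower} and \eqref{eq:affine} give
\begin{equation}\label{eq:mgflower}
\log\E e^{f-\E f}\ge\rho B_v(x)-x=A\,[\rho\,\beta_s(r)-r].
\end{equation}

(a) Fix $A$ and let $r\to\infty$. Then $\rho\,\beta_s(r)/r\to\sqrt{8/(9s)}>1$, so the right side of \eqref{eq:mgflower} tends to infinity.

(b) Suppose that \eqref{eq:exp} holds for all $f$ with an exponent $\Lambda'<\Lambda(s)$. Increasing $\Lambda'$ if necessary, we may assume that $\Lambda'\ge0$. Then \eqref{eq:mgflower} gives $\rho\,\beta_s(r)-r\le\Lambda'$. Let $A\to\infty$ with $r$ fixed, and then take the supremum over $r$. This gives $\Lambda(s)\le\Lambda'$, a contradiction.

(c) Take $s=1$. The ratio
\[
\frac{B_v(x)}{\sqrt{2x\,v(\gamma x)}}=\frac{\int_0^1\sqrt{1+rt}\,\mathrm{d}t}{\sqrt{1+\gamma r}}=1+\left(\frac14-\frac\gamma2\right)r+O(r^2)\qquad(r\to0)
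\]
does not depend on $A$. Fix a small $r$ for which it exceeds one. For large $A$, the level $x':=x+1$ satisfies $\rho B_v(x)>\sqrt{2x'v(\gamma x')}\ge\sqrt{2x'v_f(\gamma x')}$. By \eqref{eq:lower}, $f-\E f$ exceeds the last quantity with probability at least $e^{-x}>e^{-x'}$. \hfill$\square$

\section{Auxiliary Lemmas}\label{sec-6}
\subsection{Proof of Lemma \ref{lem-2}}

By scaling, assume that $\|\xi\|_G=1$. Write $\mu_j:=\E\xi^j$, so that $\mu_1\ge0$ and $\mu_{2k}\le(2k-1)!!$. Put
\[
b_0:=0,\qquad b_1:=\frac{\sqrt2}{6},\qquad b_k:=\frac{1}{2^kk!\sqrt{2k+1}}\quad(k\ge2).
\]
For $k\ge2$, the Cauchy--Schwarz inequality gives $\mu_{2k+1}\le\sqrt{\mu_{2k}\mu_{2k+2}}\le(2k+1)!\,b_k$. For the third moment it gives
\[
\mu_3-\mu_1=\E[\xi(\xi^2-1)]\le\sqrt{\mu_2(\mu_4-2\mu_2+1)}\le\sqrt{\mu_2(4-2\mu_2)}\le\sqrt2.
\]
Let $\lambda>0$ and $y:=\lambda^2$. The arithmetic--geometric mean inequality gives $\lambda\le\frac35+\frac5{12}y$. The exponential series may be integrated term by term, since $\E e^{\lambda|\xi|}\le2\E\cosh(\lambda\xi)\le2e^{y/2}$. Hence
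\begin{equation}\label{eq:series}
\E e^{\lambda\xi}\le\lambda\mu_1\left(1+\frac y6\right)+R(y),\qquad
R(y):=e^{y/2}+\left(\frac35+\frac{5y}{12}\right)\sum_{k\ge1}b_ky^k.
\end{equation}

We claim that $R(y)\le e^{0.675y}$. Write $e^{0.675y}-R(y)=\sum_{k\ge1}g_ky^k$, where
\[
g_k=\frac{1.35^k-1}{2^kk!}-\frac35b_k-\frac5{12}b_{k-1}.
\]
For $k\ge5$,
\[
2^kk!\,g_k=1.35^k-1-\frac{3}{5\sqrt{2k+1}}-\frac{5k}{6\sqrt{2k-1}}\ge0.35k-\frac15-\frac{5k}{18}>0.
\]
Direct evaluation gives $g_1>0.0335$, $g_2>-0.0290$, $g_3>0.0024$ and $g_4>0.0022$. For $y\ge0$, the tangent lines at $1.8$ give $y^2\ge3.6y-3.24$ and $y^3\ge9.72y-11.664$. Therefore
\[
10^4(g_1+g_2y+g_3y^2+g_4y^3)\ge335-290y+24y^2+22y^3\ge0.632+10.24y>0,
\]
which proves the claim. Since $\mu_1\ge0$ and $1+y/6\le e^{0.675y}$, \eqref{eq:series} now yields
\[
\E e^{\lambda\xi}\le(1+\lambda\mu_1)e^{0.675\lambda^2}\le e^{\lambda\mu_1+0.675\lambda^2}.
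\]
Thus $\sigma_0^2(\xi)\le1.35$. Applying this to $f-\E_kf$ in the variable $Z_k$ gives $\nu_k\le1.35w_k$. \hfill$\square$

\subsection{Lemma \ref{lem-3}}

The next estimate is the usual transportation form of the sub-gamma condition.

\begin{lemma}\label{lem-3}
Suppose that $\nu:=\sigma_c^2(\xi)<\infty$, and let $r$ be a bounded density with $\Delta:=\KL(r)$. Then $\E[r\xi]-\E\xi\le\sqrt{2\nu\Delta}+c\Delta$.
\end{lemma}
\begin{proof}
For $y>0$, apply \eqref{eq:DV} to $\lambda(\xi-\E\xi)$ with $\lambda=1/(c+y)$. This gives
\[
\E[r\xi]-\E\xi\le\frac\Delta\lambda+\frac{\nu\lambda}{2(1-c\lambda)}=c\Delta+y\Delta+\frac{\nu}{2y}.
\]
Take the infimum over $y$.
\end{proof}

\subsection{Lemma \ref{lem-4}}

Let $\zeta$ be a Bernoulli variable with mean $\varepsilon\in(0,1/2)$, and let $\Psi(y):=\log\E e^{y(\zeta-\varepsilon)}$. The inequality of \cite{kearns1998}, for which \cite{berend2013} give a complete proof, states that
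\begin{equation}\label{eq:KS}
\Psi(y)\le\frac{(1-2\varepsilon)\,y^2}{4\log((1-\varepsilon)/\varepsilon)},\qquad y\in\mathbb R.
\end{equation}

\begin{lemma}\label{lem-4}
Let $\varepsilon=e^{-L}$ with $L\ge1$, let $0<\ell\le L$ and $\tau,c\ge0$, and put $a:=\tau\sqrt{2L}+c\ell$. Then, for either sign,
\[
\sigma_c^2(\pm a\zeta)\le\left(\tau+\sqrt2\,c\,e^{(\ell-L)/2}\right)^2.
\]
If $c=0$, then also $\|a(\zeta-\varepsilon)\|_G\le\tau$.
\end{lemma}
\begin{proof}
We have $\log((1-\varepsilon)/\varepsilon)\ge L-2\varepsilon\ge L(1-2\varepsilon)$. So \eqref{eq:KS} gives $\Psi(y)\le y^2/(4L)$ for all $y$. For $|y|\le\ell$, comparison of power series also gives
\[
\Psi(y)\le\varepsilon(e^y-1-y)\le e^{\ell-L}y^2/\ell^2.
\]
Let $0<\lambda<1/c$ and $0<\gamma<1$, and put $\alpha:=\gamma(1-c\lambda)$. Then $1-\alpha\ge\max\{c\lambda,1-\gamma\}$. By the convexity of $\Psi$ and the two bounds above,
\begin{align*}
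\Psi(\pm\lambda a)
&\le\alpha\,\Psi\left(\pm\frac{\lambda\tau\sqrt{2L}}{\alpha}\right)+(1-\alpha)\,\Psi\left(\pm\frac{\lambda c\ell}{1-\alpha}\right)\\
&\le\frac{\lambda^2\tau^2}{2\alpha}+\frac{\lambda^2c^2e^{\ell-L}}{1-\alpha}
\le\frac{\lambda^2}{2(1-c\lambda)}\left(\frac{\tau^2}{\gamma}+\frac{2c^2e^{\ell-L}}{1-\gamma}\right).
\end{align*}
Taking the infimum over $\gamma$ proves the first assertion.

For the second, note that $\E(\zeta-\varepsilon)^{2k}\le\E(\zeta-\varepsilon)^2\le e^{-L}$. The concavity of the logarithm gives $\sum_{j=1}^k\log(2j-1)\ge\frac12\int_0^{2k}\log y\,\mathrm{d}y$, that is, $(2k-1)!!\ge(2k/e)^k$. Since $ye^{1-y}\le1$ for $y>0$,
\[
\left[\frac{\E(\zeta-\varepsilon)^{2k}}{(2k-1)!!}\right]^{1/k}\le\frac{e^{1-L/k}}{2k}\le\frac1{2L}.\qedhere
\]
\end{proof}

\section{Conclusions and Future Studies}\label{sec-7}

When the sum of the conditional variance proxies has a finite exponential moment, its supremum in McDiarmid-type inequalities can be replaced by the average \eqref{eq:B} of its Chernoff bounds. For every profile with $v(0)>0$, functions of rare Bernoulli variables attain the resulting deviation to first order at high confidence levels. In the sub-Gaussian case, the same functions show that $8/9$ is the exact threshold for exponential integrability uniformly in the number of variables.

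For the moment norm, two gaps remain. The best constant in \eqref{eq:ZL} lies between $2.63$ and $2.7$, and the best coefficient in Corollary \ref{cor-2}(b) lies between $8/9$ and $1.2$. Our extremal functions use a growing number of variables, so the exact constants for a fixed $n$ are also open. It would also be useful to find the analogue of $B_v$ when $V_f$ has only polynomial moments.

\end{document}
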